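\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fancybox}
\usepackage[text={6.7in,9.5in},centering]{geometry}
\usepackage{hyperref}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf A Sharp Condition for the Existence of Optimizers in a Membrane Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of the energy of $-\Delta u+gu=f$, with Dirichlet conditions on a smooth bounded domain of $\RR^N$, $N\ge2$, as the stiffness $g$ runs through a rearrangement class. Emamizadeh, Farjudian, Liu and Marras obtained a unique minimizer when the non-negative force $f$ dominates its own Green potential. We replace this assumption by a strictly weaker one, which involves only two materials at a time. The new condition is necessary and sufficient for the problem to be solvable, for all proportions of the materials, on the domain and on all its smooth subdomains. On a set of domains which is open and dense for $\gamma$-convergence, it is necessary and sufficient on the domain alone. If it fails, the force is locally Lipschitz, and the softest material has zero stiffness, then one arbitrarily small hole leaves some two-material problem without a solution. For stiffnesses ranging over $[0,1]$, we also give explicit necessary and sufficient conditions for a uniform force on a patch of any smooth domain, and for a radial non-increasing force on a ball.
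\end{abstract}

\begin{description}
\item[Key Words:] Rearrangements of functions, Optimal design, Relaxation, Perforated domains, Two-phase membrane problem.
\item[Mathematics Subject Classification:] 49J20, 49J45, 35J25, 35R35.
\end{description}

\section{Introduction}

Let $D\subset\RR^N$, $N\ge2$, be a smooth bounded domain, and let $u_g$ solve
\begin{equation}\label{eq:bvp}
\left\{\begin{array}{ll}
-\Delta u+g(x)u=f(x)&\text{in }D,\\
u=0&\text{on }\partial D.
\end{array}\right.
\end{equation}
Throughout, $f$ is non-negative, does not vanish identically, and belongs to $L^p$ for some $p\ge2$ with $p>N/2$. Thus $f\in L^2$ is enough for $N\in\{2,3\}$. One may think of $u_g$ as the deflection of a clamped membrane under the force $f$, where $g(x)$ is the stiffness of the material placed at $x$. The quality of a design is measured by the energy
\begin{equation}\label{eq:energy}
\Phi(g):=\int_Dfu_g\md x=\max_{v\in H^1_0(D)}\int_D\big(2fv-|\nabla v|^2-gv^2\big)\md x .
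\end{equation}

The available stiffnesses form a compact set $\Lambda\subset[0,\infty)$ with at least two points, and we write $b:=\min\Lambda$. A \emph{generator} is a measurable function $g_0:D\to\Lambda$. It records how much of each material has to be used. With $\cR$ denoting the class of its rearrangements, the best design is sought through the problem
\begin{equation}\label{eq:main}
\inf_{g\in\cR}\Phi(g).
\end{equation}
The infimum need not be attained, since it may pay to mix the materials on finer and finer scales. We call $D$ \emph{solvable} if (\ref{eq:main}) has a solution for every generator $g_0:D\to\Lambda$.

Let $v_f\in H^1_0(D)$ solve $-\Delta v_f=f$. The main theorem of Emamizadeh, Farjudian, Liu and Marras \cite[Theorem~3.4]{EFLM} concerns $\Lambda=[0,1]$ and $N\in\{2,3\}$, and assumes
\begin{center}
{\bf A1:}\quad $v_f\le f$ in $D$.
\end{center}
It states that (\ref{eq:main}) then has a unique solution $\hat g$, and that $\hat g$ is an increasing function of $u_{\hat g}$. Our purpose is to find the sharp form of this assumption.

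\subsection{Approach and contributions}

Existence can fail only if the state of the relaxed problem has a flat section. We compare that state with the state of a membrane made of two materials, selected according to the flat section. This leads to a condition {\bf A0}, stated in Section~\ref{sec:optimal}, which is strictly weaker than {\bf A1}. Our main result, Theorem~\ref{thm:main}, has three parts.
\begin{enumerate}[(i)]
\item Under {\bf A0}, the whole conclusion of \cite[Theorem~3.4]{EFLM} holds in $D$ and in every smooth subdomain on which $f\not\equiv0$.
\item If {\bf A0} fails, then existence fails for a two-valued generator, either in $D$ or after finitely many holes are drilled inside an arbitrarily small ball.
\item For an open and dense set of domains in the topology of $\gamma$-convergence, $D$ is solvable if and only if {\bf A0} holds in $D$.
\end{enumerate}
Hence {\bf A0} is the weakest of all sufficient conditions for solvability which, like {\bf A1}, pass to subdomains. In (ii), the holes form a cage which shields a small ball from the slope of the membrane and forces a flat section inside it. If $b=0$ and $f$ is locally Lipschitz, a topological argument shows that one hole is enough (Theorem~\ref{thm:hole}).

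The restriction to an open dense set in (iii) cannot be removed, as certain balls show. For an individual domain we prove the following. With any force and any generator, existence is decided by an exact test on the relaxed state (Lemma~\ref{lem:structure}). When $\{0,1\}\subseteq\Lambda\subseteq[0,1]$, solvability is equivalent to an explicit inequality in two cases: $f=\chi_\omega$ on any domain (Corollary~\ref{cor:patch}), and $f$ radial and non-increasing on a ball (Theorem~\ref{thm:radial}).

\subsection{Related work}

The case $g_0=\chi_E$ goes back to Henrot and Maillot \cite{HM}; see also \cite[Chapter~7]{HP}. They describe the relaxed minimizer, and give conditions for it to be a characteristic function, among them {\bf A1} and a lower bound on $|E|$. They also show that existence may fail because the state has a flat top. General generators were treated in \cite{EFLM} by means of Burton's theory \cite{B87,B89}. We keep the relaxation scheme of that paper. Proposition~\ref{prop:amounts} extends the volume condition of \cite{HM} to all generators.

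For convex classes of potentials and convex penalizations, the reduction to a semilinear equation for the state appears in \cite{BGRV} and in the work surveyed in \cite{BCM}. Whether relaxed optimizers are classical designs has also been studied for Robin coefficients \cite{MP} and for multiphase conductivities \cite{GIV}. We know of no earlier condition on a general force which is necessary and sufficient for (\ref{eq:main}) in the sense of (i)--(iii).

Our proofs of necessity borrow three tools: the approximation of potentials by small holes \cite{CM,DM}, the $L^1$ estimates for monotone semilinear equations of Brezis and Strauss \cite{BS}, and the regularity theorem of Shahgholian, Uraltseva and Weiss \cite{SUW}.

\subsection{Structure of the paper}
\begin{itemize}
\item Section~\ref{sec:prelim} collects facts on rearrangements, two-material states, and varying domains.
\item Section~\ref{sec:optimal} introduces {\bf A0}, and contains the main theorem and the explicit criteria.
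\item Section~\ref{sec:hole} treats two materials in a domain with one hole.
\item Section~\ref{sec:proof} is devoted to the proof of Lemma~\ref{lem:perforation}, on which the necessity of {\bf A0} rests.
\item Section~\ref{sec:conclusion} discusses what remains open.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Since the domain will vary, we regard $f$ as an element of $L^p(Q)$, where $Q$ is a fixed open ball. We denote by $\cD$ the family of smooth domains $D\subseteq Q$ on which $f\not\equiv0$. Functions in $H^1_0(D)$ are extended by zero, and $S(f):=\{f>0\}$. Monotonicity is meant in the weak sense.

For bounded $g\ge0$, the state $u_g$ lies in $W^{2,p}(D)$, is H\"older continuous on $\overline D$, and satisfies $0<u_g\le v_f$ in $D$. We often use the fact that the Laplacian of an $H^2_{\rm loc}$ function vanishes a.e.\ on each of its level sets \cite[Lemma~7.7]{GT}.

\begin{definition}
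For a bounded measurable $h:D\to[0,\infty)$, put $\lambda_h(t):=|\{h\ge t\}|$. Its decreasing rearrangement is $h^\Delta(s):=\max\{t:\lambda_h(t)\ge s\}$ for $0<s\le|D|$, with $h^\Delta(0):=\|h\|_\infty$. We set $\cR:=\{g\ge 0:\lambda_g=\lambda_{g_0}\}$, write $\overline\cR$ for its weak closure in $L^2(D)$, and let $G(s):=\int_0^sg_0^\Delta$.
\end{definition}

\begin{lemma}\label{lem:rearr}\
\begin{enumerate}[(i)]
\item The set $\overline\cR$ is convex and weakly compact. It consists of those $g$ for which $\int_Eg\le G(|E|)$ for all measurable $E\subseteq D$, with equality for $E=D$.
\item For every bounded measurable $h\ge0$ there is a measure preserving map $\sigma:D\to(0,|D|)$ with $h=h^\Delta\circ\sigma$ a.e.
\end{enumerate}
\end{lemma}
\begin{proof}
See \cite{B87,B89} for (i), and \cite{Ryff} for (ii).
\end{proof}

\begin{lemma}\label{lem:relaxed}
The functional $\Phi$ has a unique minimizer $\hat g$ in $\overline\cR$. With $\hat u:=u_{\hat g}$, it is characterized by
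\begin{equation}\label{eq:vi}
\int_D(g-\hat g)\hat u^2\md x\le0\qquad\text{for all }g\in\overline\cR .
\end{equation}
Problem (\ref{eq:main}) has a solution if and only if $\hat g\in\cR$, and $\hat g$ is then the only solution.
\end{lemma}
\begin{proof}
By \cite[Lemma~3.3]{EFLM}, whose proof uses neither {\bf A1} nor the dimension, $\Phi$ is weakly continuous and strictly convex on $\overline\cR$, and its derivative at $g$ in the direction $h-g$ is $-\int_D(h-g)u_g^2$. In particular $\inf_\cR\Phi=\min_{\overline\cR}\Phi$, and the assertions follow.
\end{proof}

We call $\hat u$ the \emph{relaxed state}. The word ``comparison'' will refer to the next lemma, which is proved by testing with $(z_1-z_2)^+$.

\begin{lemma}\label{lem:comparison}
Let $O$ be bounded and open, $z_i\in H^1(O)$, $r_i\in L^2(O)$, and $(z_1-z_2)^+\in H^1_0(O)$. If $-\Delta z_1+r_1\le-\Delta z_2+r_2$ in $O$, and $r_1\ge r_2$ a.e.\ on $\{z_1>z_2\}$, then $z_1\le z_2$.
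\end{lemma}

For $a\in\Lambda\setminus\{b\}$ and $c>0$, consider the maximal monotone graph
\[
\beta_{a,c}(t):=\begin{cases}bt,&t<c,\\ [bc,ac],&t=c,\\ at,&t>c.\end{cases}
\]
Minimizing the associated strictly convex functional gives a unique pair $(u_{a,c},r_{a,c})\in H^1_0(D)\times L^2(D)$ which solves
\begin{equation}\label{eq:two}
-\Delta u+r=f,\qquad r\in\beta_{a,c}(u)\quad\text{a.e.}
\end{equation}
The same holds with non-zero boundary data. By comparison $0\le u_{a,c}\le v_f$. Thus $r_{a,c}=gu_{a,c}$ with $b\le g\le a$, and $u_{a,c}=u_g$. Note that $r_{a,c}=f$ a.e.\ on $\{u_{a,c}=c\}$. Moreover,
\begin{equation}\label{eq:mono}
0\le u_{a,c'}-u_{a,c}\le c'-c\qquad\text{for }c<c'.
\end{equation}
Indeed, where $u_{a,c}>u_{a,c'}$, we have $u_{a,c'}<c'$ or $u_{a,c}>c$, and in both cases $r_{a,c}\ge r_{a,c'}$. Where $u_{a,c'}-c'>u_{a,c}-c$, we have $u_{a,c}<c$ or $u_{a,c'}>c'$, and in both cases $r_{a,c'}\ge r_{a,c}$. So both inequalities follow by comparison.

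\begin{definition}
The domain $D$ is \emph{$(a,c)$-mixing} if the set $\{bc<r_{a,c}<ac\}$ has positive measure. Up to a null set, this set is $\{u_{a,c}=c\}\cap\{bc<f<ac\}$. We denote by $\cM$ the set of $D\in\cD$ which are $(a,c)$-mixing for some $a\in\Lambda\setminus\{b\}$ and $c>0$.
\end{definition}

\begin{lemma}\label{lem:mixing}
The function $u_{a,c}$ is the relaxed state for a generator with values in $\{b,a\}$. If $D$ is $(a,c)$-mixing, then (\ref{eq:main}) has no solution for this generator.
\end{lemma}
\begin{proof}
Let $g=r_{a,c}/u_{a,c}$, and choose $g_0:D\to\{b,a\}$ with the same integral. By Lemma~\ref{lem:rearr}, $\overline\cR=\{h:b\le h\le a,\ \int h=\int g\}$. For $h$ in this set,
\[
\int_D(h-g)u_{a,c}^2\md x=\int_D(h-g)(u_{a,c}^2-c^2)\md x\le0 .
\]
Hence $g=\hat g$. If $D$ is $(a,c)$-mixing, then $b<g<a$ on a set of positive measure, so $g\notin\cR$.
\end{proof}

We turn to varying domains. Let $\tau_D\in H^1_0(D)$ solve $-\Delta\tau_D=1$. We equip $\cD$ with the metric $\|\tau_D-\tau_{D'}\|_{L^2(Q)}$ of $\gamma$-convergence. Let $\mu$ be either zero, or a measure with a continuous non-negative surface density on a sphere $\Sigma\subset D$. We write $\Omega_n\to(D,\mu)$ if, for every $F\in L^2(Q)$, the solutions $v_n\in H^1_0(\Omega_n)$ of $-\Delta v_n=F$ converge in $L^2(Q)$ to the solution $v\in H^1_0(D)$ of $-\Delta v+\mu v=F$.

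\begin{lemma}\label{lem:gamma}\
\begin{enumerate}[(i)]
\item If $\Omega_n$ converges to $D$ in $\cD$, then $\Omega_n\to(D,0)$.
\item Let $\mu$ be as above, and partition $\RR^N$ into cubes of side $1/n$. For each cube $C\Subset D$ with $\mu(C)>0$, remove from $D$ the closed concentric ball whose capacity relative to the open ball inscribed in $C$ equals $\mu(C)$. The resulting domains satisfy $\Omega_n\to(D,\mu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is a theorem of \v Sver\'ak; see \cite[Section~3.2]{HP}. Part (ii) is the theorem of Dal Maso and Malusa \cite{DM}, which holds for all non-negative Radon measures that do not charge polar sets.
\end{proof}

Finally, given $x_0\in D$, we write $B_\rho:=B_\rho(x_0)$ and use the barrier
\begin{equation}\label{eq:barrier}
h_\rho(x):=\frac{\log(L/|x-x_0|)}{\log(L/\rho)},\qquad L:=\operatorname{diam}Q .
\end{equation}
It is non-negative in $Q$, equals $1$ on $\partial B_\rho$, and is superharmonic because $N\ge2$. If $D\setminus\overline{B_\rho}\subseteq\Omega\subseteq D$, the maximum principle gives
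\begin{equation}\label{eq:close}
0\le\tau_D-\tau_\Omega\le\|\tau_D\|_\infty\min\{1,h_\rho\}.
\end{equation}
So such domains converge to $D$ as $\rho\to0$.

\section{Optimal solutions}\label{sec:optimal}

Assumption {\bf A1} says that $f\ge c$ on $\{v_f\ge c\}$ for every $c>0$. Our condition tests $f$ on smaller sets:
\begin{center}
\Ovalbox{\parbox{0.85\textwidth}{\begin{center}
{\bf A0:} \ For all $a\in\Lambda\setminus\{b\}$ and $c>0$, \ $f\ge ac$ a.e.\ on $\{u_{a,c}\ge c\}\cap S(f)$.
\end{center}}}
\end{center}

\begin{proposition}\label{prop:A0}\
\begin{enumerate}[(i)]
\item If $\Lambda\subseteq[0,1]$ and $v_f\le f$ a.e.\ on $D\cap S(f)$, then {\bf A0} holds. In particular, {\bf A1} implies {\bf A0} for such $\Lambda$.
\item If {\bf A0} holds in $D$, it holds in every $\Omega\in\cD$ with $\Omega\subseteq D$.
\item If $f>0$ a.e.\ in $D$, it suffices to check {\bf A0} for $a=\max\Lambda$.
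\end{enumerate}
\end{proposition}
\begin{proof}
Part (i) follows from $u_{a,c}\le v_f$. Part (ii) holds because, by comparison, $u_{a,c}$ decreases when the domain shrinks.

For (iii), let $\alpha=\max\Lambda$. If $t\ge c$, then $\{u_{\alpha,c}\ge t\}\subseteq\{u_{\alpha,t}\ge t\}$ by (\ref{eq:mono}), so $f\ge\alpha t$ a.e.\ on this set. Taking $t=c$ and all rational $t>c$, we obtain
\[
f\ge\alpha u_{\alpha,c}\ge r_{\alpha,c}\quad\text{a.e.\ on }\{u_{\alpha,c}\ge c\},\text{ for every }c>0 .
\]
Given $a$ and $c$, put $\theta=a/\alpha\le1$ and $z=u_{\alpha,\theta c}/\theta$. Let $q=bz$ on $\{z<c\}$ and $q=az$ on $\{z\ge c\}$, so that $q\in\beta_{a,c}(z)$. On $\{z<c\}$ we have $-\Delta z+q=f/\theta\ge f$. On $\{z\ge c\}$,
\[
-\Delta z+q=\frac{f-r_{\alpha,\theta c}}{\theta}+\alpha u_{\alpha,\theta c}\ge f-r_{\alpha,\theta c}+\alpha u_{\alpha,\theta c}\ge f .
\]
By comparison $u_{a,c}\le z$. Hence $\{u_{a,c}\ge c\}\subseteq\{u_{\alpha,\theta c}\ge\theta c\}$, and on the latter set $f\ge\alpha\theta c=ac$ a.e.
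\end{proof}

\begin{remark}\label{rem:eigen}
Assumption {\bf A1} forces $f>0$ a.e. It also restricts the domain: integrating it against the first Dirichlet eigenfunction shows that the first eigenvalue of $D$ is at least $1$. In contrast, for $\Lambda\subseteq[0,1]$, every domain carries forces which satisfy {\bf A0}, such as $\chi_\omega$ with $|\omega|$ small. A positive force which satisfies {\bf A0} but not {\bf A1} is given in Remark~\ref{rem:example}.
\end{remark}

\subsection{Existence, uniqueness, and optimality condition}

We first describe the relaxed minimizer for an arbitrary force. Call $c>0$ a \emph{flat level} if $P_c:=\{\hat u=c\}$ has positive measure. There are at most countably many such levels. For each of them, set
\[
I_c:=\big(|\{\hat u>c\}|,\,|\{\hat u\ge c\}|\big],\qquad a_c:=\sup_{I_c}g_0^\Delta .
\]
The number $a_c$ lies in the essential range of $g_0$, hence in $\Lambda$. We also define the increasing function $\psi:=g_0^\Delta\circ\lambda_{\hat u}$.

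\begin{lemma}\label{lem:structure}
Let $D\in\cD$, and let $g_0$ be any generator.
\begin{enumerate}[(i)]
\item Outside the flat sections, $\hat g=\psi(\hat u)$ a.e.
\item If $c$ is a flat level, then $\hat g\ge a_c$ a.e.\ on $\{\hat u>c\}$, and
\[
\psi(c)\le\hat g=f/c\le a_c\ \text{ a.e.\ on }P_c,\qquad\int_{P_c}f\md x=c\int_{I_c}g_0^\Delta\md s .
\]
\item Problem (\ref{eq:main}) has a solution if and only if, for every flat level $c$, the function $f/c$ on $P_c$ is equimeasurable with $g_0^\Delta$ on $I_c$.
\item If $g_0^\Delta$ is constant on every $I_c$, then $\hat g\in\cR$ and $\hat g=\psi(\hat u)$ a.e.\ in $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\hat u=\hat u^\Delta\circ\sigma$ as in Lemma~\ref{lem:rearr}, and put $g^\sharp:=g_0^\Delta\circ\sigma\in\cR$. Up to null sets, $E_t:=\{\hat u>t\}$ equals $\{\sigma<|E_t|\}$, and $P_c=\sigma^{-1}(I_c)$. By (\ref{eq:vi}),
\[
0\le\int_D(\hat g-g^\sharp)\hat u^2\md x=\int_0^\infty2t\Big(\int_{E_t}\hat g\md x-G(|E_t|)\Big)\md t .
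\]
The bracket is non-positive, so it vanishes for a.e.\ $t$. Taking monotone limits in $t$, we find
\begin{equation}\label{eq:tight}
\int_E\hat g\md x=G(|E|)\qquad\text{for }E=\{\hat u>t\}\text{ and }E=\{\hat u\ge t\},\quad t>0 .
\end{equation}
Let $E$ be one of these sets and $s=|E|$. Applying Lemma~\ref{lem:rearr} to $E\setminus A$ and $E\cup A$ gives $\int_A\hat g\ge G(s)-G(s-|A|)$ for $A\subseteq E$, and $\int_A\hat g\le G(s+|A|)-G(s)$ for $A\subseteq D\setminus E$. Therefore
\begin{equation}\label{eq:order}
\hat g\ge g_0^\Delta(s)\ \text{ a.e.\ in }E,\qquad\hat g\le g_0^\Delta(s+)\ \text{ a.e.\ in }D\setminus E .
\end{equation}

For a.e.\ $x$ outside the flat sections, $\sigma(x)=\lambda_{\hat u}(\hat u(x))$, and $\sigma(x)$ is a continuity point of $g_0^\Delta$. Use (\ref{eq:order}) with $E=E_t$, and let $t$ tend to $\hat u(x)$ from either side through rational values. This gives $\hat g(x)=g^\sharp(x)=\psi(\hat u(x))$, which is (i). Part (ii) follows from (\ref{eq:tight}) and (\ref{eq:order}) with $t=c$, since $\Delta\hat u=0$ a.e.\ on $P_c$.

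By (\ref{eq:order}), the values of $\hat g$ on $\{\hat u>c\}$, $P_c$ and $\{\hat u<c\}$ are in decreasing order. So $\hat g$ on $P_c$ is equimeasurable with $\hat g^\Delta$ on $I_c$, and the condition in (iii) is necessary. Conversely, under that condition, $\hat g$ and $g^\sharp$ are equimeasurable on each $P_c$ and equal elsewhere, so $\hat g\in\cR$. Finally, (iv) follows from (i)--(iii).
\end{proof}

The next lemma shows that mixing is stable, and that it can be provoked by small holes.

\begin{lemma}\label{lem:perforation}
Let $a\in\Lambda\setminus\{b\}$ and $c>0$.
\begin{enumerate}[(i)]
\item The set of $(a,c)$-mixing domains is open in $\cD$.
\item Let $x_0\in D$ be a Lebesgue point of $f$ such that
\begin{equation}\label{eq:bad}
bc<f(x_0)<ac\qquad\text{and}\qquad u_{a,c}(x_0)>c .
\end{equation}
For every $\varepsilon>0$, an $(a,c)$-mixing domain can be obtained from $D$ by removing finitely many disjoint closed balls contained in $B_\varepsilon(x_0)$.
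\end{enumerate}
\end{lemma}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $N\ge2$, let $0\le f\in L^p(Q)$ with $p\ge2$ and $p>N/2$, and let $D\in\cD$.
\begin{enumerate}[(i)]
\item Suppose that {\bf A0} holds in $D$. Then, for every $\Omega\in\cD$ with $\Omega\subseteq D$ and every generator $g_0:\Omega\to\Lambda$, problem (\ref{eq:main}) in $\Omega$ has a unique solution $\hat g$. Moreover, $\hat g=\psi(\hat u)$ a.e., with the increasing function $\psi=g_0^\Delta\circ\lambda_{\hat u}$.
\item Suppose that {\bf A0} fails in $D$. Then there is $x_0\in D$ with the following property. For every $\varepsilon>0$, one can remove from $D$ finitely many (possibly no) disjoint closed balls contained in $B_\varepsilon(x_0)$, so that in the remaining domain (\ref{eq:main}) has no solution for some two-valued generator.
\item There is an open and dense set $\mathcal G\subseteq\cD$ such that a domain in $\mathcal G$ is solvable if and only if {\bf A0} holds in it.
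\end{enumerate}
In particular, {\bf A0} holds in $D$ if and only if every $\Omega\in\cD$ with $\Omega\subseteq D$ is solvable.
\end{theorem}
\begin{proof}
(i) By Proposition~\ref{prop:A0}~(ii), we may take $\Omega=D$. By Lemmas~\ref{lem:relaxed} and~\ref{lem:structure}~(iv), it is enough to exclude a flat level $c$ for which $g_0^\Delta$ is not constant on $I_c$. Suppose that there is one, and put $a:=a_c$. Then $a>b$. By Lemma~\ref{lem:structure}~(ii), $\int_{P_c}f>0$, so $Z:=P_c\cap S(f)$ has positive measure, and
\begin{equation}\label{eq:Z}
0<f\le ac\quad\text{a.e.\ on }Z .
\end{equation}

We claim that $\hat u\le u_{a,c}$. Consider the set $\{\hat u>u_{a,c}\}$. On the part where $\hat u>c$ we have $\hat g\ge a$, so $\hat g\hat u\ge au_{a,c}\ge r_{a,c}$. On the rest $u_{a,c}<c$, so $\hat g\hat u\ge bu_{a,c}=r_{a,c}$. The claim follows by comparison.

Thus $u_{a,c}\ge c$ on $Z$, and {\bf A0} gives $f\ge ac$ a.e.\ there. Since $r_{a,c}$ equals $au_{a,c}$ where $u_{a,c}>c$, and equals $f$ where $u_{a,c}=c$, we get
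\begin{equation}\label{eq:rlarge}
r_{a,c}\ge ac\quad\text{a.e.\ on }Z .
\end{equation}
On the other hand, let $c'>c$. By (\ref{eq:Z}) and {\bf A0} for the pair $(a,c')$, we have $u_{a,c'}<c'$, and hence $r_{a,c'}\le bc'$, a.e.\ on $Z$. As $c'\downarrow c$, the functions $r_{a,c'}=f+\Delta u_{a,c'}$ stay bounded, and by (\ref{eq:mono}) they converge to $r_{a,c}$ as distributions. So they converge weakly in $L^2(D)$, and $r_{a,c}\le bc$ a.e.\ on $Z$. This contradicts (\ref{eq:rlarge}).

(ii) If $D\in\cM$, Lemma~\ref{lem:mixing} applies with no ball removed. Let $D\notin\cM$. There are $a$ and $c_0$ for which $\{u_{a,c_0}\ge c_0\}\cap\{0<f<ac_0\}$ has positive measure. The intervals $(bc,ac)$ with rational $c\in(0,c_0)$ cover $(0,ac_0)$. Hence, for one such $c$, the set
\[
\{u_{a,c_0}\ge c_0\}\cap\{bc<f<ac\}
\]
has positive measure. On this set $u_{a,c}\ge c$ by (\ref{eq:mono}), and the inequality is strict a.e.\ because $D\notin\cM$. Therefore (\ref{eq:bad}) holds at some Lebesgue point $x_0$ of $f$. Lemmas~\ref{lem:perforation}~(ii) and~\ref{lem:mixing} give the result.

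(iii) By Lemma~\ref{lem:perforation}~(i), $\cM$ is open. So $\mathcal G:=\cM\cup(\cD\setminus\overline\cM)$ is open and dense. A domain in $\cM$ is not solvable, and by (i) it violates {\bf A0}. By the proof of (ii) and by (\ref{eq:close}), every domain which violates {\bf A0} lies in $\overline\cM$. Hence a domain outside $\overline\cM$ satisfies {\bf A0}, and it is solvable by (i).
\end{proof}

\subsection{Criteria in terms of the Poisson problem}

Condition {\bf A0} covers all generators at once. For one given generator, there is a linear test which takes the amounts of material into account.

\begin{proposition}\label{prop:amounts}
Suppose that, for every $a$ in the essential range of $g_0$ with $\lambda_{g_0}(a)<|D|$,
\[
a\min\big\{v_f,\;v_f^\Delta(\lambda_{g_0}(a))\big\}\le f\quad\text{a.e.\ in }D .
\]
Then (\ref{eq:main}) has a unique solution, and $\hat g=\psi(\hat u)$ a.e.
\end{proposition}
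\begin{proof}
Suppose that $g_0^\Delta$ is not constant on some $I_c$, and let $a=a_c$. Then $\lambda_{g_0}(a)<\lambda_{\hat u}(c)\le\lambda_{v_f}(c)$, so $c\le v_f^\Delta(\lambda_{g_0}(a))$. Also $c\le v_f$ on $P_c$. Hence $f\ge ac$ a.e.\ on $P_c$, whereas $\int_{P_c}f=c\int_{I_c}g_0^\Delta<ac|P_c|$. This contradiction shows that Lemma~\ref{lem:structure}~(iv) applies.
\end{proof}

For $g_0=\chi_E$ the test reads $\min\{v_f,v_f^\Delta(|E|)\}\le f$. It holds under {\bf A1}, and also when $|\{v_f>\inf f\}|<|E|$.

For the rest of Section~\ref{sec:optimal} we assume $\{0,1\}\subseteq\Lambda\subseteq[0,1]$. The following lemma expresses the flat top obstruction of \cite{HM} in our terms.

\begin{lemma}\label{lem:top}
If $\|f\|_{L^\infty(D)}<c<\|v_f\|_\infty$, then $D$ is $(1,c)$-mixing.
\end{lemma}
\begin{proof}
Comparison with the constant $c$ gives $u_{1,c}\le c$. So $r_{1,c}$ equals $f<c$ on $\{u_{1,c}=c\}$ and vanishes elsewhere. It does not vanish identically, because $u_{1,c}\ne v_f$.
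\end{proof}

\begin{corollary}\label{cor:patch}
Let $\{0,1\}\subseteq\Lambda\subseteq[0,1]$, and let $f=\chi_\omega$, where $\omega\subseteq D$ has positive measure. The following are equivalent: $D$ is solvable; $\|v_f\|_\infty\le1$; {\bf A0} holds in $D$.
\end{corollary}
\begin{proof}
The first statement implies the second by Lemmas~\ref{lem:top} and~\ref{lem:mixing}. The second implies the third by Proposition~\ref{prop:A0}~(i), and the third implies the first by Theorem~\ref{thm:main}.
\end{proof}

For instance, if $N=3$, the Newtonian potential of a ball bounds $v_f$ by $\frac12(3|\omega|/4\pi)^{2/3}$. So $|\omega|\le8\sqrt2\,\pi/3$ guarantees solvability, however large $D$ may be.

\subsection{Radial domain}

In this subsection all balls are centred at the origin, and $D=B_R$. Let $Y$ be the radial solution of $\Delta Y=Y$ in $\RR^N$ with $Y(0)=1$. It is positive and increasing. For radial $f$ and $0<t<R$, set
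\[
n(t):=\frac{\int_{B_t}fY\md x}{\int_{B_t}Y\md x},\qquad
m(t):=\int_t^R\xi^{1-N}\int_t^\xi\eta^{N-1}f(\eta)\md\eta\md\xi .
\]

\begin{theorem}\label{thm:radial}
Let $\{0,1\}\subseteq\Lambda\subseteq[0,1]$, and let $f$ be radial and non-increasing. Then $B_R$ is solvable if and only if $m\le n$ on $(0,R)$. In that case the solution is unique for each generator, satisfies $\hat g=\psi(\hat u)$, and is radial and non-increasing.
\end{theorem}
\begin{proof}
Let $\hat u^*$ be the Schwarz symmetrization of a relaxed state. By Lemma~\ref{lem:rearr} and (\ref{eq:tight}), $\int_{\{\hat u^*>t\}}\hat g\le\int_{\{\hat u>t\}}\hat g$ for all $t>0$, so $\int\hat g(\hat u^*)^2\le\int\hat g\hat u^2$. Together with the P\'olya--Szeg\H o and Hardy--Littlewood inequalities, this shows that $\hat u^*$ attains the maximum in (\ref{eq:energy}) for $g=\hat g$. Hence $\hat u=\hat u^*$.

Assume $m\le n$. Suppose that $f\not\equiv0$ on a flat section $P_c=\{t_1\le|x|\le t_2\}$, and choose $t\in(t_1,t_2)$ with $f\not\equiv0$ on $(t,t_2)$. Since $\hat u(t)=c$, $\hat u'(t)=0$ and $\hat g\le1$, Green's formula gives
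\[
\int_{B_t}fY\md x\le\int_{B_t}(-Y\Delta\hat u+\hat u\,\Delta Y)\md x=c\int_{B_t}Y\md x .
\]
So $n(t)\le c$. Integrating the radial equation from $t$ to $R$, we also find
\[
c=\int_t^R\xi^{1-N}\int_t^\xi\eta^{N-1}(f-\hat g\hat u)\md\eta\md\xi<m(t),
\]
which is a contradiction. Thus $f=0$ a.e.\ on every flat section. By Lemma~\ref{lem:structure}~(ii), $g_0^\Delta$ vanishes on every $I_c$, and part (iv) of that lemma applies.

Conversely, let $c:=n(t)<m(t)$ for some $t$. Note that $c>0$. Let $z$ solve $-\Delta z+z=f$ in $B_t$ with $z'(t)=0$. Green's formula on $B_\xi$ gives $zY'-Yz'=nY'$ for $0<\xi\le t$. Hence $z(t)=c$. Since $n$ is non-increasing,
\[
\Big(\frac{z-c}{Y}\Big)'=\frac{(c-n)Y'}{Y^2}\le0\quad\text{on }(0,t),
\]
and so $z\ge c$ in $B_t$. Choose $t'\in(t,R)$ with $m(t')=c$. Extend $z$ by $c$ on $t\le|x|\le t'$. For $|x|\ge t'$, extend it by the radial solution of $-\Delta z=f$ with $z'(t')=z(R)=0$, which decreases from $m(t')=c$ to $0$. The pieces match to first order. Since $f\le n(t)=c$ a.e.\ outside $B_t$, the extension solves (\ref{eq:two}) with $a=1$, so it is $u_{1,c}$.

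We have $f>0$ on $(t,t')$, because $m(t')>0$. Hence $B_R$ is $(1,c)$-mixing, unless $f=c$ a.e.\ on $(t,t')$. In the latter case $f\ge c$ in $B_t$ with weighted mean $c$, so $\|f\|_{L^\infty(B_R)}=c<m(t)\le v_f(0)$, and Lemma~\ref{lem:top} applies. In both cases $B_R\in\cM$, and $B_R$ is not solvable.
\end{proof}

\begin{remark}\label{rem:example}
Let $N=3$ and $f(x)=1/|x|$. Then $v_f=(R-|x|)/2$, so {\bf A1} holds exactly for $R\le2\sqrt2\approx2.83$. Here $Y(t)=\sinh t/t$, and
\[
m(t)=\frac{(R-t)^2}{2R},\qquad n(t)=\frac{\cosh t-1}{t\cosh t-\sinh t}.
\]
Hence $B_R$ is solvable exactly for
\[
R\le R_1:=\min_{t>0}\Big(t+n(t)+\sqrt{n(t)^2+2tn(t)}\Big)\approx4.42 .
\]
For such $R$, Lemma~\ref{lem:mixing} and the preceding proof show that each $u_{1,c}$ is strictly decreasing. So $\{u_{1,c}\ge c\}$ is either a null set or a ball $\overline{B_t}$. Every $t\in(0,R)$ occurs, since $u_{1,c}(t)-c$ is continuous in $c$ and changes sign. The function $U(\xi)=\xi u_{1,c}(\xi)$ solves $-U''+\chi_{(0,t)}U=1$ with $U(0)=U(R)=0$. Matching derivatives at $t$ yields
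\[
(tc-1)\Big(\coth t+\frac1{R-t}\Big)=\frac{R-t}2-\frac1{R-t}-\frac1{\sinh t}.
\]
By Proposition~\ref{prop:A0}~(iii), {\bf A0} means that $tc\le1$ for all $t$. Thus {\bf A0} holds exactly for
\[
R\le R_0:=\min_{t>0}\Big(t+\frac1{\sinh t}+\sqrt{2+\frac1{\sinh^2t}}\Big)\approx3.42 .
\]
For $\pi<R\le R_0$, this force satisfies {\bf A0} on a ball where, by Remark~\ref{rem:eigen}, no force satisfies {\bf A1}. For $R_0<R\le R_1$, the ball is solvable although {\bf A0} fails. So one cannot take $\mathcal G=\cD$ in Theorem~\ref{thm:main}~(iii).
\end{remark}

\section{Shape optimization in a punctured domain}\label{sec:hole}

For regular forces, the cluster of holes in Theorem~\ref{thm:main}~(ii) can be replaced by a single one. We use the following theorem from \cite{SUW}. Let $U$ be a weak solution of
\begin{equation}\label{eq:SUW}
\Delta U=\ell_+\chi_{\{U>0\}}-\ell_-\chi_{\{U<0\}},
\end{equation}
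where $\ell_\pm$ are Lipschitz and bounded below by a positive constant. Near any point of $\partial\{U>0\}\cap\partial\{U<0\}$ at which $\nabla U=0$, each of these two boundaries is a $C^1$ graph.

\begin{theorem}\label{thm:hole}
Suppose that $b=0$, that $f$ is locally Lipschitz in $D$, and that {\bf A0} fails in $D$. Then there is $x_0\in D$ such that, for every sufficiently small $\varepsilon>0$, problem (\ref{eq:main}) in $D\setminus\overline{B_\varepsilon(x_0)}$ has no solution for some two-valued generator.
\end{theorem}
\begin{proof}
If $D\in\cM$, any $x_0$ will do, by (\ref{eq:close}) and Lemmas~\ref{lem:perforation}~(i) and~\ref{lem:mixing}. Otherwise, the proof of Theorem~\ref{thm:main}~(ii) provides $a$, $c_1$ and $x_0$ which satisfy (\ref{eq:bad}) with $c=c_1$. Choose $\delta,k>0$ such that
\[
k\le f\le ac_1-2k\quad\text{and}\quad u_{a,c_1}>c_1\qquad\text{in }\overline{B_{2\delta}}\subset D .
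\]
Put $K=\|v_f\|_\infty$. Let $\varepsilon<\delta/4$ be so small that
\begin{equation}\label{eq:eps}
u_{a,c_1}-Kh_\varepsilon>c_1\ \text{ on }\partial B_\delta,\qquad Kh_\varepsilon<\frac{k\delta^2}{32N}\ \text{ in }D\setminus B_{\delta/4}.
\end{equation}
Let $\Omega=D\setminus\overline{B_\varepsilon}$ and $A=B_{2\delta}\setminus\overline{B_\varepsilon}$. Denote by $w_c\in H^1_0(\Omega)$ the solution of (\ref{eq:two}) in $\Omega$, and put $U_c=w_c-c$ in $D$. By (\ref{eq:mono}), $U_c$ is decreasing and $1$-Lipschitz in $c$.

By Lemma~\ref{lem:mixing}, it suffices to show that $\Omega$ is $(a,c)$-mixing for some $c$. Assume the contrary. Then, for $c>c_1-k/a$, the set $\{U_c=0\}\cap A$ is null. In $A$, the function $U_c$ is $C^1$ and solves (\ref{eq:SUW}) with the locally Lipschitz coefficients $\ell_+=aU_c^++ac-f\ge k$ and $\ell_-=f\ge k$.

We need the usual non-degeneracy property of obstacle problems. If $\pm U_c(y)>0$ and $\overline{B_\eta(y)}\subset A$, then
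\begin{equation}\label{eq:nondeg}
\pm U_c(x)\ge\frac{k\eta^2}{2N}\quad\text{for some }x\in\partial B_\eta(y)\text{ in the same component of }\{\pm U_c>0\}\text{ as }y .
\end{equation}
This follows from the maximum principle for $\pm U_c-k|x-y|^2/(2N)$, on the component of $\{\pm U_c>0\}\cap B_\eta(y)$ which contains $y$.

\emph{Step 1. For $c\ge c_1$, $U_c$ takes both signs near each of its zeros $x_1\in A$.}
Suppose that $U_c\ge0$ in $\overline{B_{2\eta}(x_1)}\subset A$. For $c'>c$ close to $c$, (\ref{eq:nondeg}) gives $U_{c'}\ge0$ in $B_\eta(x_1)$, and so $U_{c'}(x_1)=0$. As the zero sets are null, $e=w_{c'}-w_c$ solves $\Delta e=ae$ in $B_\eta(x_1)$. But $e$ attains its positive maximum $c'-c$ at $x_1$, which is impossible.

Suppose next that $U_c\le0$ in $\overline{B_{2\eta}(x_1)}$. For $c'<c$ close to $c$, we get in the same way $U_{c'}\le0$ in $B_\eta(x_1)$ and $U_{c'}(x_1)=0$. Now $e=w_c-w_{c'}$ is harmonic in $B_\eta(x_1)$ and attains its maximum $c-c'$ at $x_1$, so it is constant in that ball. Let $W$ be a component of $\{U_{c'}<0\}\cap\Omega$ which meets $B_\eta(x_1)$. In $W$ we have $U_c\le U_{c'}<0$, so $e$ is harmonic there, and equal to $c-c'$. Since $e=0$ on $\partial\Omega$, it follows that $\overline W\subset\Omega$. Then $U_{c'}$ is superharmonic and negative in $W$, and zero on $\partial W$. This is again impossible.

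By Step 1, within $A$ the zero set of $U_c$ coincides with both $\partial\{U_c>0\}$ and $\partial\{U_c<0\}$. By the implicit function theorem where $\nabla U_c\neq0$, and by \cite{SUW} elsewhere, it is locally a $C^1$ graph. Moreover, $U_c$ is positive on one side of it and negative on the other.

\emph{Step 2. The soft region around the hole cannot escape.}
Let $W_c$ be the component of $\{x\in D:U_c<0\}$ which contains $\overline{B_\varepsilon}$, and let $\mathcal C=\{c\ge c_1:W_c\subseteq B_\delta\}$. By comparison $w_{c_1}\ge u_{a,c_1}-Kh_\varepsilon$ in $\Omega$, so $c_1\in\mathcal C$ by (\ref{eq:eps}). For $c>K$ we have $W_c=D$, so $\mathcal C\subseteq[c_1,K]$. The set $\mathcal C$ is closed, because a compact path from $x_0$ in $W_c$ remains in $W_{c'}$ for $c'$ near $c$. Let $c=\max\mathcal C$.

In $W_c\setminus\overline{B_\varepsilon}$, the function $U_c+Kh_\varepsilon$ is superharmonic with non-negative boundary values, so $U_c\ge-Kh_\varepsilon$ there. If $W_c$ contained a point $y\notin B_{\delta/2}$, then (\ref{eq:nondeg}) with $\eta=\delta/4$ would contradict (\ref{eq:eps}). Hence $W_c\subseteq B_{\delta/2}$, and $\partial W_c$ is a compact subset of $\{U_c=0\}\cap A$.

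Near each point of $\partial W_c$, the negative side of the graph lies in $W_c$, so $U_c>0$ outside $\overline{W_c}$. Consequently, for small $\theta\in(0,\delta/2)$, $U_c$ has a positive minimum on $\{\operatorname{dist}(\cdot,W_c)=\theta\}$. The same is true of $U_{c'}$ for $c'$ slightly larger than $c$. Then $W_{c'}\subseteq B_\delta$, which contradicts the maximality of $c$.
\end{proof}

\section{Proof of Lemma~\ref{lem:perforation}}\label{sec:proof}

Write $\beta=\beta_{a,c}$ and $T_\eta(t)=\max\{-1,\min\{1,t/\eta\}\}$. As in \cite{BS}, we obtain $L^1$ estimates by testing with these truncations. Both parts of the lemma rely on the following claim.

\medskip\noindent{\bf Claim.}
\emph{Let $\Omega_n\in\cD$ and $\Omega_n\to(D,\mu)$. Suppose that $w\in H^1_0(D)$ and $s\in\beta(w)$ satisfy
\begin{equation}\label{eq:limit}
-\Delta w+\mu w+s=f\quad\text{in }D,
\end{equation}
and that $M:=\{bc<s<ac\}$ has positive measure. Then $\Omega_n$ is $(a,c)$-mixing for all large $n$.}
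\medskip

Suppose not, and pass to a subsequence along which no $\Omega_n$ is $(a,c)$-mixing. Let $(u_n,r_n)$ solve (\ref{eq:two}) in $\Omega_n$, extended by zero. These pairs are bounded in $H^1_0(Q)\times L^2(Q)$. So we may assume that $r_n\to r$ weakly in $L^2(Q)$, and hence strongly in $H^{-1}(Q)$. The solution operators of the Poisson problems in $\Omega_n$ are uniformly bounded from $H^{-1}(Q)$ to $H^1_0(Q)$. Therefore $u_n$ converges in $L^2(Q)$ to the solution $\tilde w\in H^1_0(D)$ of $-\Delta\tilde w+\mu\tilde w=f-r$. As $\beta$ is maximal monotone, $r\in\beta(\tilde w)$. Subtracting (\ref{eq:limit}) and testing with $\tilde w-w$, we get $\tilde w=w$, and then $r=s$ in $D$.

Since $u_n\ge0$, integration by parts in $\Omega_n$ shows that
\[
\nu_n:=f+\Delta u_n-r_n=f\chi_{Q\setminus\Omega_n}+|\nabla u_n|\,\mathcal H^{N-1}|_{\partial\Omega_n}
\]
is a non-negative element of $H^{-1}(Q)$. Choose $0\le\phi\in C^\infty_c(D\setminus\Sigma)$ with $\int_M\phi>0$, where $\Sigma=\emptyset$ if $\mu=0$. By (\ref{eq:limit}), $\langle\nu_n,\phi\rangle\to0$. The difference $y_n=u_n-w$ solves $-\Delta y_n+r_n-s=-\nu_n$ in $D\setminus\Sigma$. We test with $\phi T_\eta(y_n)$, discard the non-negative term containing $T_\eta'$, and let $\eta\to0$. By the monotonicity of $\beta$,
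\begin{equation}\label{eq:kato}
\int_{\{y_n\ne0\}}\phi\,|r_n-s|\md x\le\int_D|y_n|\,\Delta\phi\md x+\langle\nu_n,\phi\rangle\longrightarrow0 .
\end{equation}
On $M$ we have $w=c$, and so $f=s\in(bc,ac)$ a.e. Because $\Omega_n$ is not $(a,c)$-mixing, $u_n\ne c$ and $r_n\notin(bc,ac)$ a.e.\ on $M$. The left side of (\ref{eq:kato}) is therefore at least $\int_M\phi\min\{s-bc,ac-s\}>0$. This contradiction proves the claim.

\medskip\noindent(i) Apply Lemma~\ref{lem:gamma}~(i) and the claim, with $\mu=0$ and $(w,s)=(u_{a,c},r_{a,c})$.

\medskip\noindent(ii) Write $u=u_{a,c}$ and $\delta=u(x_0)-c>0$. For small $\rho<\varepsilon/2$, we construct $w$, $s$ and $\mu$ as in the claim, with $\Sigma=\partial B_\rho$. Fix $0<\kappa<\min\{1,2-N/p\}$. Constants denoted by $C$ do not depend on $\rho$.

\emph{Step 1. A local solution which mixes.}
Let $z\in c+H^1_0(B_{2\rho})$ and $q\in\beta(z)$ solve $-\Delta z+q=f$ in $B_{2\rho}$. By comparison $z\ge0$, so $q\ge0$, and $z\le c+C\rho^{2-N/p}\|f\|_p$. Then $q\le az\le C$, and so $z\ge c-C\rho^2$. Using also the H\"older continuity of $u$, we have
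\begin{equation}\label{eq:holder}
|z-c|\le C\rho^\kappa,\qquad|u-c-\delta|\le C\rho^\kappa\qquad\text{in }\overline{B_{2\rho}} .
\end{equation}
Where $z\ne c$, the function $q-f(x_0)$ has the sign of $z-c$. Where $z=c$, we have $q=f$ a.e. Testing $-\Delta(z-c)+q-f(x_0)=f-f(x_0)$ with $T_\eta(z-c)$ and letting $\eta\to0$, we thus obtain
\[
\int_{B_{2\rho}}|q-f(x_0)|\md x\le\int_{B_{2\rho}}|f-f(x_0)|\md x=o(\rho^N).
\]
Since $bc<f(x_0)<ac$, for small $\rho$ we have $bc<q<ac$ on a subset of $B_\rho$ of positive measure.

\emph{Step 2. Extension to $D$.}
Put $(w,s)=(z,q)$ in $B_\rho$. In $D\setminus\overline{B_\rho}$, let $(w,s)$ solve (\ref{eq:two}) with $w=z$ on $\partial B_\rho$ and $w=0$ on $\partial D$. Then $w\in H^1_0(D)$. For small $\rho$, (\ref{eq:holder}) and comparison give
\[
0\le w\le u\quad\text{and}\quad w\ge u-(\delta+2C\rho^\kappa)h_\rho\qquad\text{in }D\setminus\overline{B_\rho}.
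\]
For the last inequality we use that $h_\rho$ is non-negative and superharmonic, and take $r_1=r_{a,c}$ in Lemma~\ref{lem:comparison}. On $\partial B_{2\rho}$ we have $h_\rho=1-\log2/\log(L/\rho)$. Hence, for small $\rho$,
\[
w\ge c+\frac{\delta\log2}{\log(L/\rho)}-3C\rho^\kappa>c=z\qquad\text{on }\partial B_{2\rho}.
\]
By comparison, $y:=w-z\ge0$ in the annulus $B_{2\rho}\setminus\overline{B_\rho}$.

In this annulus $\Delta y=s-q$ is bounded, and $y=0$ on $\partial B_\rho$. So $y$ is $C^1$ up to $\partial B_\rho$ from outside, and its radial derivative $\zeta$ on that sphere is continuous and non-negative. Since $y=0$ in $B_\rho$, we conclude that
\[
-\Delta w+s=f-\zeta\,\mathcal H^{N-1}|_{\partial B_\rho}\quad\text{in }D .
\]
As $w=z>0$ on $\partial B_\rho$, this is (\ref{eq:limit}) with $\mu=(\zeta/z)\,\mathcal H^{N-1}|_{\partial B_\rho}$.

\emph{Step 3. Replacing the measure by holes.}
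Fix $\rho$ as above, and let $\Omega_n\to(D,\mu)$ be given by Lemma~\ref{lem:gamma}~(ii). The removed balls are finite in number and disjoint, and they lie within distance $\sqrt N/n$ of $\partial B_\rho$. For large $n$ they are thus contained in $B_\varepsilon\setminus B_{\rho/2}$, and $\Omega_n\in\cD$. By Step~1 and the claim, $\Omega_n$ is $(a,c)$-mixing for large $n$.\qed

\section{Concluding remarks}\label{sec:conclusion}

Theorem~\ref{thm:main} identifies the non-negative forces for which optimal membranes exist in all proportions and continue to exist when the domain is reduced. The answer depends on the materials only through pairs. For positive forces it depends only on the softest and the stiffest one (Proposition~\ref{prop:A0}). Existence beyond {\bf A0} does occur, as in Remark~\ref{rem:example}, but it is destroyed by arbitrarily small perforations.

The genericity statement refers to $\gamma$-convergence, for which a small hole is a small perturbation. We make no such claim for smooth deformations of the boundary. For an individual domain outside $\mathcal G$, Lemma~\ref{lem:structure}~(iii) decides existence once the relaxed state is known. It would be interesting to have explicit criteria for such domains beyond Corollary~\ref{cor:patch} and Theorem~\ref{thm:radial}.

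\end{document}
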